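# PinHedge: How Far the Adaptive Regret Bound Generalizes to Binary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers have small regret when gradients are sparse, and the analysis of BAMSProd suggests that binary weights keep this advantage up to a quantization term. We determine how much of it can be kept. Suppose that weight $i$ enters each loss independently with probability $p_i$, that slopes are bounded by one, and that $k=\sum_ip_i\ge1$. Over a long horizon $T$, the optimal full-precision regret for convex losses is of order $\sqrt T\sum_i\sqrt{p_i}$. For scaled binary weights and fully observed losses, we prove that it is of order
$$\sqrt T\Big(\sum_i\sqrt{p_i}+k^{3/2}\Big),$$
up to a factor $\sqrt{\log(ek)}$ on the second term. The unavoidable quantization term therefore grows with $T$ but not with the number of weights. The upper bound comes from PinHedge, an exponential-time optimizer that needs no convexity. If only the loss value and the straight-through gradient are observed, then for $p_i=k/d$ and large $k$ and $T$, every optimizer exceeds the full-precision rate by a factor $e^{\Omega(k)}$.

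## 1. Introduction

Binary neural networks (BNNs) use weights of the form $\alpha s$, where $s$ is a sign vector and $\alpha$ is a real scale [1, 2]. They are usually trained with the straight-through estimator (STE) [3], which passes the gradient at the binary weights to a full-precision optimizer.

Liu et al. [4] ask whether the theory of adaptive methods extends to this setting. For their optimizer BAMSProd, they state a regret bound made of the AMSGrad terms and a quantization term. In their Corollary 4 this term depends on the quantization dimension but not on the horizon. They conclude that the bound can be much smaller than that of SGD when the accumulated gradients are small, as they are for sparse features.

We ask for the best bound of this kind that any optimizer can have when the loss is charged at the binary weights. We use the standard model for the benefit of adaptivity [5, 6], in which coordinate $i$ is active with probability $p_i$. Consider $d$ coordinates with $p_i=k/d$. AdaGrad has regret of order $\sqrt{kdT}$ at full precision. Its proof linearizes the loss, a step that cannot be combined with random rounding to binary weights. The generic guarantee for binary weights is of order $k\sqrt{dT}$, and it gives up the whole factor $\sqrt k$. We show that neither rate is correct in general.

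Our contributions, for losses with bounded slopes and sufficiently long horizons, are the following.

- With independent activations, every binary optimizer has regret $\Omega(\sqrt T(\sum_i\sqrt{p_i}+k^{3/2}))$ on some convex losses, even if it sees each loss in full and tunes its scale.
- Our main result is that this lower bound is tight up to $\sqrt{\log(ek)}$ in the second term. For $p_i=k/d$ and full feedback, binarization costs a constant factor when $k^2\log(ek)=O(d)$, and an unbounded factor when $k^2/d\to\infty$. For power-law features with exponent above one, the bounds match up to constants.
- Independence cannot be dropped. Correlated activations with the same marginals $k/d$ can force regret $\Omega(k\sqrt{dT})$.
- With STE feedback, $p_i=k/d$ and large $k$, every optimizer loses a factor exponential in $k$. This covers BAMSProd and every other treatment of the moments.

## 2. Background

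The sparse-gradient guarantee of AdaGrad is due to Duchi et al. [5], and its optimality in the model above to Duchi, Jordan and McMahan [6]. BAMSProd combines AMSGrad [7] with a range constraint related to AdaBound [8].

For quantized weights, Li et al. [9] and Hou et al. [10] prove convergence up to an error floor. Later work treats planted models [11] and wide networks or a single trained layer [12]. These results concern particular algorithms and do not identify a minimax rate.

The closest general bounds come from discrete optimization. Cheng et al. [13] show that, for losses that are Lipschitz in $\ell_\infty$, nonconvex integer problems in a box have the same worst-case sample complexity as linear ones. For losses with $k$ active coordinates, their rate corresponds to regret $k\sqrt{dT}$, as does exponential weights [14]. Theorem 4 improves this rate under independent activations. Oracle lower bounds exponential in the number of integer variables are known [15]. Theorem 3 is in that spirit, with an exponential in $k$ that multiplies the statistical rate in dimension $d$.

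We borrow several tools. The pinning lemma says that conditioning on random coordinates makes a few other random coordinates nearly independent [16, 17]. We adapt the proof of its total-correlation form [18, 19]. Passing from small relative entropy to concentration goes back to Marton [20]. Weighted sums of entropies at several resolutions appear as regularizers in [21, 22]. Our step is to define the resolutions by random pinning and to control the variance of Lipschitz losses at all of them at once. In the other direction, Anderson et al. [23] use mirror descent to prove pinning lemmas.

The lower bounds use convex functions built from codes, as in Feldman [24], the epoch argument of Ben-David et al. [25], and the change of measure of Auer et al. [26].

## 3. The Regret Analysis

**Notation.** The letters $c,C,k_0$ denote positive absolute constants, and $\log$ is natural. We write $x_S$ for the restriction of $x$ to $S\subseteq[d]$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. For $p\in(0,1]^d$, put $p_{\min}=\min_ip_i$ and
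$$k=\sum_ip_i,\qquad A=\sum_i\sqrt{p_i},\qquad \Lambda=\sum_ip_i\log\big(e\min\{k,1/p_i\}\big).$$
We always assume $k\ge1$. Then $A\ge k$ and $k\le\Lambda\le k\log(ek)$.

**Preliminaries.** As in [4], one scale is shared by all weights, so the binary models are
$$\mathcal W=\{\alpha s:\ \alpha\in[0,1],\ s\in\{\pm1\}^d\}.$$
Let $\mathcal L(S)$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and
$$|f(x)-f(y)|\le\sum_{i\in S}|x_i-y_i|\quad\text{for all }x,y.$$
We call $S$ the active set. A *$p$-random set* contains each $i$ independently with probability $p_i$.

**Problem Setup.** In round $t$, the optimizer chooses $w_t\in\mathcal W$, possibly at random. A fresh active set $S_t$ is drawn, which is $p$-random except in Theorem 2. An adversary who knows $S_t$ and the earlier rounds, but not $w_t$, chooses $f_t\in\mathcal L(S_t)$. The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w)\Big].$$
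The comparator is itself binary, so none of our lower bounds is caused by approximation error.

Under *full feedback*, the optimizer then observes $S_t$ and $f_t$. Under *STE feedback*, it observes $S_t$, the value $f_t(w_t)$ and a subgradient at $w_t$. Our hard losses are differentiable at every nonzero point of $\mathcal W$, and they do not depend on the optimizer's past choices.

**Main Problem.** If $\mathcal W$ is replaced by $[-1,1]^d$ and the losses are convex, AdaGrad has regret $O(\sum_i\|g_{1:T,i}\|_2)$, where $g_t$ is the subgradient in round $t$ [5]. In expectation this is $O(A\sqrt T)$. We want to know what must be added for binary weights. All proofs are in the appendix.

**Theorem 1.** *Let the active sets be $p$-random and let $T\ge\max\{k,1/p_{\min}\}$. For every optimizer with full feedback, there is an adversary with convex losses such that*
$$R_T\ge c\,(A+k^{3/2})\sqrt T.$$

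The first term is the known full-precision bound. The second arises because convexity places almost no constraint on the values of a loss at sign vectors. The adversary can hide $2^{\Omega(k)}$ unrelated experts among the active coordinates, with losses of size $\Omega(k)$.

If the activations are correlated, many such problems can be run side by side.

**Theorem 2.** *Partition $[d]$ into blocks of size $k$, and let $S_t$ be a uniformly random block. Let $T\ge d$. For every optimizer with full feedback, there is an adversary with convex losses such that $R_T\ge c\,k\sqrt{dT}$.*

Every coordinate here is active with probability $k/d$, so AdaGrad still has regret $O(\sqrt{kdT})$ at full precision. Section 4 shows that independent activations leave room for essentially one hidden problem, however large $d$ is.

We next restrict the feedback to what an STE method uses.

**Theorem 3.** *Let the active sets be $p$-random with $k\ge k_0$, and put $d_{\rm eff}=k^2/\sum_ip_i^2$. For every $T\ge1$ and every optimizer with STE feedback, there is an adversary with convex losses such that*
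$$R_T\ge c\min\Big\{kT,\ e^{k/200}\sqrt{k\,d_{\rm eff}\,T}\Big\}.$$
*For $p_i=k/d$, the second expression equals $e^{k/200}A\sqrt T$.*

We close this section by comparing with [4]. In our normalization, with fixed hyperparameters, the right side of their Corollary 4 is $O(d\sqrt{T\log T}+d^2)$. Take $T=d^{10}$ and $d$ large. Theorem 1 with $p_i=1$ gives $R_T\ge c\,d^{3/2}\sqrt T$. Hence no optimizer satisfies that bound when the loss is charged at the binary weights. Under STE feedback, Theorem 3 gives the same conclusion with $p_i=k/d$ and only $k=200\log d$. Our results do not concern losses charged at real-valued latent weights.

## 4. A Strategy that Nearly Attains the Lower Bound

The optimizer keeps a distribution $\pi$ over binary models. The regret of such a method is governed by the variance of the loss under $\pi$. With about $k$ active coordinates this variance can be of order $k^2$, whereas it is $O(k)$ for independent signs at a fixed scale. This is exactly the gap between $k\sqrt{dT}$ and $\sqrt{kdT}$.

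We do not force $\pi$ to be a product measure. Instead, we use the fact that it looks nearly like one on a fresh active set once a few random coordinates are pinned. The distribution of these few coordinates is learned slowly, and the rest is learned quickly.

Let
$$\mathcal X=\{0,1/T,\dots,(T-1)/T\}\times\{\pm1\}^d,$$
and regard a loss as the function $(\alpha,s)\mapsto f(\alpha s)$ on $\mathcal X$. Take an auxiliary sequence of independent $p$-random sets, and let $U_m$ be the union of the first $m$. For a distribution $\pi$ on $\mathcal X$ and $j\ge0$, define
$$X_j=\big(\lfloor4^j\alpha\rfloor,\ s_{U_{4^j}}\big),\qquad H_j(\pi)=\mathbb E_U\,H_\pi(X_j).$$
The entropy is computed with the sets held fixed and is then averaged over them. Set
$$K=\lceil2k+\log_2T\rceil,\qquad B=k\sqrt{T/\Lambda},\qquad\lambda_j=\max\{2^{-j}\sqrt T,\ 4^{-j}B\}.$$
Let $J$ be the least $j\ge0$ with $\lambda_j\le2K$. The regularizer is the concave function
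$$\Psi(\pi)=\sum_{j<J}\lambda_jH_j(\pi)+2K\,H(\pi).$$

> **Algorithm 1: Training binary weights with PinHedge**
>
> **Input:** probabilities $p$ and horizon $T$.
>
> **Initialization:** $L_0=0$.
>
> **For** $t=1$ **to** $T$:
> 1. Let $\pi_t$ minimize $\mathbb E_\pi L_{t-1}-\Psi(\pi)$ over distributions on $\mathcal X$.
> 2. Draw $(\alpha_t,s_t)\sim\pi_t$ and use $w_t=\alpha_ts_t$.
> 3. Observe $S_t$ and $f_t$. Put $\tilde f_t=f_t\,\mathbf 1\{|S_t|\le K\}$ and $L_t=L_{t-1}+\tilde f_t$.

Coordinate $i$ is typically pinned when $4^j\approx1/p_i$. At that level $2^{-j}\sqrt T\approx\sqrt{Tp_i}$, which is the inverse of AdaGrad's step size. The other part of $\lambda_j$ pays for the remaining correlations.

**Theorem 4.** *Let the active sets be $p$-random, and let the feedback be full. For every $T\ge1$ and every adversary, with losses convex or not, PinHedge satisfies*
$$R_T\le71A\sqrt T+254\,k\sqrt{\Lambda T}+2K(d+\log T)+3k.$$

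For $T\ge d^3$, the last two terms are $O(k\sqrt T)$ and are absorbed by the first. Together with Theorem 1, this gives the following.

**Corollary 4.** *Let $R_T^*$ be the minimax regret for convex losses, $p$-random active sets and full feedback. If $T\ge\max\{d^3,1/p_{\min}\}$, then*
$$c\,(A+k^{3/2})\le\frac{R_T^*}{\sqrt T}\le C\big(A+k\sqrt\Lambda\big)\le C\Big(A+k^{3/2}\sqrt{\log(ek)}\Big).$$
*In particular, $R_T^*=\Theta((A+k^{3/2})\sqrt T)$ whenever $\Lambda=O(k)$ or $k\sqrt\Lambda=O(A)$.*

## 5. Examples

We evaluate Corollary 4, under its assumptions, on two families of features.

### 5.1 Uniform Features

For $p_i=k/d$ we have $A=\sqrt{kd}$. Up to constants, the ratio of binary to full-precision minimax regret lies between
$$1+\frac k{\sqrt d}\qquad\text{and}\qquad1+\frac k{\sqrt d}\sqrt{\log\big(e\min\{k,d/k\}\big)}.$$
The transition is thus at $k=d^{1/2+o(1)}$.

For example, at $k=d^{1/3}$ the binary minimax regret is $\Theta(d^{2/3}\sqrt T)$, the same as at full precision. The generic rate is $d^{5/6}\sqrt T$, and by Theorem 2 block activations force it. The marginals determine the order of the regret for real weights, but not for binary weights.

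### 5.2 Power-Law Features

Following [5], let $p_i=\min\{1,(\ell/i)^\gamma\}$ with an integer $1\le\ell\le d$ and a fixed $\gamma>1$. Since $\int_1^\infty x^{-\gamma}(1+\gamma\log x)\,dx<\infty$, both $k$ and $\Lambda$ are of order $\ell$. The bounds then match up to constants depending on $\gamma$. Table 1 gives the minimax regret divided by $\sqrt T$.

| Exponent | Full precision | Binary | Same order exactly when |
|---|---|---|---|
| $1<\gamma<2$ | $\ell^{\gamma/2}d^{1-\gamma/2}$ | $\ell^{\gamma/2}d^{1-\gamma/2}+\ell^{3/2}$ | $\ell=O(d^{(2-\gamma)/(3-\gamma)})$ |
| $\gamma=2$ | $\ell\log(ed/\ell)$ | $\ell\log(ed/\ell)+\ell^{3/2}$ | $\ell=O(\log^2(ed/\ell))$ |
| $\gamma>2$ | $\ell$ | $\ell^{3/2}$ | $\ell=O(1)$ |

*Table 1: The price of binarization for independent power-law features with full feedback.*

## 6. Qualitative Analysis

First, binarization has two separate costs. Restricting the weights adds a term of order $k^{3/2}\sqrt T$, up to the logarithm. Observing the loss only at the current binary weights can multiply the regret by $e^{\Omega(k)}$. Clipping, momentum and range constraints all process the same observations, so none of them removes the second cost in the worst case.

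Second, the results are information-theoretic. PinHedge knows $p$ and optimizes over $T2^d$ probabilities, so it is not a practical training method. The hard losses are specially built piecewise linear functions, and a given architecture may be easier.

Finally, we have not removed the factor $\sqrt{\log(ek)}$ for general $p$. It arises because about $\log k$ pinning levels contribute equally to the range of $\Psi$. We do not know whether it is necessary.

## 7. Conclusion

With independent activations, full feedback and a long horizon, the adaptive regret bound does extend to binary weights. The best possible quantization term is $k^{3/2}\sqrt T$ up to a factor $\sqrt{\log(ek)}$, where $k$ counts the active weights. Such a bound fails in general for correlated activations, and it fails for every optimizer restricted to STE feedback.

## Appendix

Besides the Chernoff and Hoeffding bounds, we use two standard inequalities [27]. For distributions $\mu,\nu$ on a finite set and any function $g$,
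$$\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g.\tag{1}$$
If $\nu$ is a product measure on $\{\pm1\}^n$ and flipping one sign changes $g$ by at most $2$, then
$$\mathbb E_\nu e^{\theta(g-\mathbb E_\nu g)}\le e^{n\theta^2/2}\quad\text{for all }\theta\in\mathbb R.\tag{2}$$

### A. Convex Losses with Prescribed Binary Values

The first lemma turns a function of signs into a convex loss for which the scale neither lowers the loss nor reveals information.

**Lemma 1.** *Let $P',Q'\subseteq[d]$ be disjoint, with $|P'|\ge k/4$ and $n=|Q'|\le k$. Let $h:\{\pm1\}^{Q'}\to[-k,0]$ change by at most one when a sign is flipped, and write $h(s)=h(s_{Q'})$. There is a convex $f^h\in\mathcal L(P'\cup Q')$ such that, for all $\alpha\in[0,1]$ and $s\in\{\pm1\}^d$:*

1. *$f^h(\alpha s)\ge h(s)/8$, with equality if $\alpha=1$ and $s_{P'}=\mathbf 1$.*
2. *If $\alpha>0$, then $f^h$ is differentiable at $\alpha s$. Its value and gradient there depend on $h$ only through $h(s)$. This gradient is also a subgradient at $0$.*

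*Proof.* Let $\bar x$ be the average of $x$ over $P'$, and set
$$f^h(x)=\frac18\max_{z\in\{\pm1\}^{Q'}}\Big\{\langle z,x_{Q'}\rangle-\big(n-h(z)\big)\bar x\Big\}.$$
Each function in braces is linear. Its coefficients have size $1$ on $Q'$ and at most $2k/(k/4)=8$ on $P'$. So $f^h$ is convex and lies in $\mathcal L(P'\cup Q')$.

Take $x=\alpha s$ with $\alpha>0$. Replacing $z=s_{Q'}$ by a vector at Hamming distance $m$ from it changes the expression in braces by
$$\alpha\big[-2m+\bar s\,(h(z)-h(s))\big]\le-\alpha m.$$
Thus $s_{Q'}$ is the unique maximizer. Since every linear piece is active at $0$, part 2 follows. Moreover,
$$8f^h(\alpha s)=\alpha\big[h(s)+(1-\bar s)(n-h(s))\big]\ge\alpha h(s)\ge h(s).$$
This also holds for $\alpha=0$, and it gives part 1. ∎

For $k\ge k_0$, split $[d]=P\cup Q$ so that $\sum_Pp_i$ and $\sum_Qp_i$ lie in $[0.4k,0.6k]$. This is possible because $p_i\le1$. Call $S$ *regular* if
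$$|S\cap P|\ge k/4\qquad\text{and}\qquad k/4\le|S\cap Q|\le k.$$
By Chernoff's bound, a $p$-random set is regular with probability at least $0.9$ when $k_0$ is large. For regular $S$, we apply Lemma 1 with $P'=S\cap P$ and $Q'=S\cap Q$.

Let $\mathrm{dist}_S$ be the Hamming distance on $S\cap Q$, and let $r=\lfloor k/32\rfloor$. For $z\in\{\pm1\}^Q$, define the bump
$$\varphi_{S,z}(s)=\max\{0,\ r-\mathrm{dist}_S(s,z)\}.$$
We write $w_t=\alpha_ts_t$, taking $s_t=\mathbf 1$ when $w_t=0$. In that case the subgradient reported is the gradient at $\mathbf 1$.

### B. Proofs of Theorems 1 and 2

Let $\epsilon_t$ be independent uniform signs, and let $\xi_t$ be independent Bernoulli variables, independent of the signs. Suppose $Z=\sum_t\epsilon_t\xi_t$ has $\sigma^2=\mathbb EZ^2\ge1$. Then $\mathbb EZ^4\le\sigma^2+3\sigma^4\le4\sigma^4$, and Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sigma/2.\tag{3}$$

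**Proof of Theorem 1.** First take $f_t(w)=\sum_{i\in S_t}\epsilon_{t,i}w_i$ with independent uniform signs. The optimizer's expected loss is zero, so (3) gives $R_T\ge A\sqrt T/2$. This proves the theorem for $k<k_0$, since then $k^{3/2}\le\sqrt{k_0}\,A$. It remains to prove $R_T\ge c\,k^{3/2}\sqrt T$ for $k\ge k_0$.

Let $b=\lfloor k/100\rfloor$. Draw independent uniform words $z^u\in\{\pm1\}^Q$, indexed by $u\in\{\pm1\}^b$. Call $S$ *good* if it is regular and $\mathrm{dist}_S(z^u,z^{u'})\ge k/16$ for all $u\ne u'$.

For a regular $S$, Hoeffding's bound shows that a given pair fails with probability at most $e^{-|S\cap Q|/8}\le e^{-k/32}$. We have $4^be^{-k/32}\le0.1$ for large $k_0$. We can therefore fix the words so that a $p$-random set is good with probability at least $1/2$. For a good set, the bumps $\varphi_{S,z^u}$ have disjoint supports.

Divide time into $b$ epochs of length $\lfloor T/b\rfloor$. In a round of epoch $j$ with a good active set, draw a uniform sign $\epsilon_t$ and use $f_t=f^{h_t}$, where
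$$h_t=-\max_{u:\,u_j=\epsilon_t}\varphi_{S_t,z^u}.$$
In all other rounds use $f_t=0$.

Consider a good round. At most one bump is nonzero at $s_t$, and it is selected with probability $1/2$. By Lemma 1, the optimizer's expected loss is at least $-r/16$. The comparator $(\mathbf 1_P,z^u)$ has loss $-r(1+\epsilon_tu_j)/16$.

Let $Z_j$ be the sum of the $\epsilon_t$ over the good rounds of epoch $j$. Then $\mathbb EZ_j^2\ge T/(4b)\ge1$. Choosing $u_j$ to be the sign of $Z_j$ and using (3), we get
$$R_T\ge\frac r{16}\sum_{j=1}^b\mathbb E|Z_j|\ge\frac r{64}\sqrt{bT}\ge c\,k^{3/2}\sqrt T.\qquad∎$$

**Proof of Theorem 2.** The bound for linear losses uses only the marginals of $S_t$. It gives $R_T\ge\sqrt{kdT}/2$, which suffices for $k<k_0$.

For $k\ge k_0$, construct words in each block as above, with all probabilities in that block equal to one. The block itself is then good. Use the same epochs, and in each round apply the construction of the active block.

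For each block and epoch, the signed sum has second moment $(k/d)\lfloor T/b\rfloor\ge kT/(2bd)\ge1$. The block comparators all have scale one, so they can be concatenated. Hence
$$R_T\ge\frac dk\cdot\frac{rb}{32}\sqrt{\frac{kT}{2bd}}\ge c\,k\sqrt{dT}.\qquad∎$$

### C. Proof of Theorem 3

Write $D=d_{\rm eff}$, and note that $D\ge k$. Put
$$q=e^{-k/100},\qquad\varepsilon=\min\Big\{\frac12,\ \sqrt{\frac D{800\,kqT}}\Big\}.$$

**The adversary.** Draw $z$ uniformly from $\{\pm1\}^Q$. If $S_t$ is not regular, set $f_t=0$ and $y_t=0$. Otherwise set $f_t=f^{h_t}$ and $y_t=-h_t(s_t)$, where $h_t$ is drawn as follows.

- With probability $\varepsilon$, it is $-\varphi_{S_t,z}$.
- With probability $1-\varepsilon$, it is a constant drawn uniformly from $\{0,-1,\dots,-r\}$.

By Lemma 1, the feedback is a function of $(w_t,S_t,y_t)$. In a regular round, $y_t$ has conditional law
$$(1-\varepsilon)\,\mathrm{Unif}\{0,\dots,r\}+\varepsilon\,\delta_{\varphi_{S_t,z}(s_t)}.\tag{4}$$

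Call $s$ *near* if $\sum_{i\in Q}p_i\mathbf 1\{s_i\ne z_i\}\le k/10$, and *far* otherwise. For fixed $s$, this sum has mean at least $k/5$ over $z$. Hoeffding's bound gives
$$\Pr_z(s\text{ is near})\le e^{-D/50}.\tag{5}$$
If $s$ is far, then $\mathrm{dist}_S(s,z)$ is a sum of independent Bernoulli variables with mean above $k/10\ge2r$. Chernoff's bound gives
$$\Pr_S\big(\varphi_{S,z}(s)>0\big)\le e^{-k/80}\le q.\tag{6}$$

**Near points are seldom used.** Let $E$ be the event that more than $qT$ of the $s_t$ are near. We compare three laws of $z$, the optimizer's random seed and $(w_t,S_t,y_t)_{t\le T}$.

- $\mathbb P$ is the true law.
- $\mathbb P_0$ replaces the bump in (4) by zero in every round.
- $\mathbb P_1$ makes this replacement from the $(\lfloor qT\rfloor+1)$-st near round onwards, including that round.

The processes defining $\mathbb P$ and $\mathbb P_1$ agree until $E$ has occurred, so $\mathbb P(E)=\mathbb P_1(E)$. Under $\mathbb P_0$, the optimizer's choices are independent of $z$. By (5) and Markov's inequality,
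$$\mathbb P_0(E)\le e^{-D/50}/q\le e^{-D/100}.$$

If the bump is nonzero, the relative entropy of (4) with respect to its zero-bump version is
$$\varepsilon\log\Big(1+\frac{\varepsilon(r+1)}{1-\varepsilon}\Big)\le2(r+1)\varepsilon^2\le k\varepsilon^2.$$
Under $\mathbb P_1$, at most $qT$ near rounds have a nonzero bump. By (6), the expected number of far rounds with a nonzero bump is also at most $qT$. The chain rule yields
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2qTk\varepsilon^2\le D/400.$$
Data processing gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log(1/\mathbb P_0(E))-\log2$. Therefore, for large $k_0$,
$$\mathbb P(E)\le\frac14+\frac{100\log2}D\le\frac12.$$
The expected number of far rounds under $\mathbb P$ is thus at least $(1-q)T/2\ge T/4$.

**The regret.** Compare with $w^*=(\mathbf 1_P,z)$. In every regular round, Lemma 1 gives
$$f_t(w_t)-f_t(w^*)\ge\big(h_t(s_t)-h_t(w^*)\big)/8\ge0.$$
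Given that $s_t$ is far, with probability at least $0.9-q\ge1/2$ the set $S_t$ is regular and the bump vanishes at $s_t$. In that case the difference is at least $r/8$ with probability $\varepsilon$. Hence $R_T\ge\varepsilon rT/64$. Substituting $\varepsilon$ and $r$ proves the theorem. ∎

### D. The Variance after Pinning

The next lemma is the core of the upper bound. The first term in (7) is the variance one would expect from independent signs. The second accounts for all correlations, and its total budget does not depend on $d$.

**Lemma 2.** *Let $\pi$ be any distribution on $\mathcal X$, and let $f_S\in\mathcal L(S)$ be given for every $S\subseteq[d]$. Let $S$ be $p$-random and independent of the sets $U_m$, and put*
$$v_j=\mathbb E_{S,U}\,\mathbb E_\pi\mathrm{Var}_\pi(f_S\mid X_j).$$
*There are numbers $\rho_j\ge0$ with $\sum_{j\ge1}\rho_j\le15k^2$ such that, for all $j\ge1$,*
$$v_j\le4\sum_ip_i(1-p_i)^{4^{j-1}}+4^{1-j}\rho_j.\tag{7}$$

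*Proof.* For $4^{j-1}\le m<4^j$, define
$$a_m=4^{-j}\lfloor4^j\alpha\rfloor,\qquad Y_m=(a_m,s_{U_m}),\qquad V_m=\mathbb E_{S,U}\,\mathbb E_\pi\mathrm{Var}_\pi(f_S\mid Y_m).$$
Then $|\alpha-a_m|\le1/m$, and $a_m$ is a function of $a_{m+1}$. Also $Y_m$ is a function of $X_j$, so $v_j\le V_m$.

*Step 1: comparison with a product measure.* Fix $S$, $U_m$ and the value of $Y_m$. Put $G=S\setminus U_m$ and $n=|G|$. Let $\mu$ be the conditional law of $s_G$, and let $\nu$ be the product of its marginals. The function $g(s_G)=f_S(a_ms)$ changes by at most $2$ when one sign is flipped.

For $n\ge1$, average (2) over a centered Gaussian $\theta$ of variance $1/(2n)$. This gives $\mathbb E_\nu e^{(g-\mathbb E_\nu g)^2/(4n)}\le\sqrt2$. By (1),
$$\mathbb E_\mu(g-\mathbb E_\nu g)^2\le4n\,\mathrm{KL}(\mu\|\nu)+2n,$$
which is also true for $n=0$. Since $|f_S(\alpha s)-g(s_G)|\le|S|/m$, we obtain
$$\mathrm{Var}_\pi(f_S\mid Y_m)\le4n+2|S|^2/m^2+8|S|\,\mathrm{KL}(\mu\|\nu).\tag{8}$$

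By the chain rule, the average of $\mathrm{KL}(\mu\|\nu)$ over $Y_m$ is
$$\sum_{i\in G}H(s_i\mid Y_m)-H(s_G\mid Y_m)\le\sum_{i\in G}I(s_i;s_{S\setminus\{i\}}\mid Y_m).$$
For $W\subseteq[d]$, put
$$\phi_{i,m}(W)=\mathbb E_U\,I\big(s_i;s_{W\setminus\{i\}}\mid a_m,s_{U_m\setminus\{i\}}\big).$$
This function is nonnegative and nondecreasing in $W$, and it does not depend on whether $i\in W$. For $i\in G$ we have $U_m\setminus\{i\}=U_m$. Average (8), enlarge the sum over $G$ to a sum over $S$, and use $\mathbb E|S|^2\le k^2+k\le2k^2$. The result is
$$V_m\le4\sum_ip_i(1-p_i)^m+\zeta_m,\qquad\zeta_m=\frac{4k^2}{m^2}+8\,\mathbb E\Big[|S|\sum_{i\in S}\phi_{i,m}(S)\Big].\tag{9}$$

*Step 2: removing the factor $|S|$.* Let $S'$ be an independent copy of $S$, and let $\phi$ be any nonnegative nondecreasing set function. Then
$$\phi(S\cup S')\ge\sum_{l\in S'}\frac{\phi(S\cup\{l\})}{|S'|}.$$
Jensen's inequality gives $\mathbb E[1/|S'|\mid l\in S']\ge1/(k+1)$. Using the independence of the coordinates of $S$, we get
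$$\mathbb E\big[|S|\phi(S)\big]=\sum_lp_l\,\mathbb E\phi(S\cup\{l\})\le(k+1)\,\mathbb E\phi(S\cup S').$$
Since $\phi_{i,m}$ ignores coordinate $i$, it follows that
$$\mathbb E\big[\mathbf 1\{i\in S\}|S|\phi_{i,m}(S)\big]\le p_i\,\mathbb E\big[(1+|S|)\phi_{i,m}(S)\big]\le3kp_i\,\mathbb E\phi_{i,m}(S\cup S').\tag{10}$$

*Step 3: telescoping.* Define
$$\kappa_{i,m}=\mathbb E_UH(s_i\mid a_m,s_{U_m\setminus\{i\}})\in[0,\log2].$$
The set $U_m\cup S\cup S'$ has the law of $U_{m+2}$, and $a_{m+2}$ determines $a_m$. Therefore
$$\mathbb E\phi_{i,m}(S\cup S')=\kappa_{i,m}-\mathbb E_UH(s_i\mid a_m,s_{U_{m+2}\setminus\{i\}})\le\kappa_{i,m}-\kappa_{i,m+2}.$$
The sum over $m\ge1$ is at most $2\log2$. By (9) and (10),
$$\sum_{m\ge1}\zeta_m\le8k^2+48k^2\log2\le45k^2.$$
Finally, average (9) over the $3\cdot4^{j-1}$ integers $m\in[4^{j-1},4^j)$. This proves (7), with $\rho_j$ equal to one third of the sum of $\zeta_m$ over that range. ∎

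### E. Proof of Theorem 4

**Reduction to the grid.** Rounding the comparator's scale to the grid costs at most $|S_t|/T$ per round, or $k$ in total expectation. Replacing $f_t$ by $\tilde f_t$ changes the regret by at most $2|S_t|\mathbf 1\{|S_t|>K\}$ per round. Since $\mathbb E2^{|S|}\le e^k$,
$$\mathbb E\big[|S|\mathbf 1\{|S|>K\}\big]\le k\Pr(|S|\ge K)\le k\,2^{-K}e^k\le k/T.$$
Given the past, $w_t$ is independent of $(S_t,f_t)$. Hence
$$R_T\le3k+\mathbb E\Big[\sum_t\mathbb E_{\pi_t}\tilde f_t-\min_{\mathcal X}L_T\Big].\tag{11}$$

**The regularized leader.** Let $\Phi_t(\pi)=\mathbb E_\pi L_{t-1}-\Psi(\pi)$. Each $H_j$ is concave, and the term $2KH(\pi)$ makes the minimizer $\pi_t$ unique and of full support. First-order optimality then gives $\Phi_t(\pi)-\Phi_t(\pi_t)=\mathcal D(\pi\|\pi_t)$, where
$$\mathcal D(\pi\|\pi_t)=\sum_{j<J}\lambda_j\,\mathbb E_U\mathrm{KL}\big(\pi^{X_j}\|\pi_t^{X_j}\big)+2K\,\mathrm{KL}(\pi\|\pi_t).$$
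Here $\pi^{X_j}$ is the law of $X_j$ under $\pi$. Put
$$\delta_t=\max_\pi\big\{\mathbb E_{\pi_t}\tilde f_t-\mathbb E_\pi\tilde f_t-\mathcal D(\pi\|\pi_t)\big\}.$$
Then $\min\Phi_{t+1}-\min\Phi_t=\mathbb E_{\pi_t}\tilde f_t-\delta_t$. Also $\min\Phi_1=-\max\Psi$ and $\min\Phi_{T+1}\le\min_{\mathcal X}L_T$. Summing over $t$,
$$\sum_t\mathbb E_{\pi_t}\tilde f_t-\min_{\mathcal X}L_T\le\max\Psi+\sum_t\delta_t.\tag{12}$$

To bound both terms, we use the following consequence of summing two geometric series:
$$\sum_{j\ge0}\min\{2^{-j},\,2^jp_i\}\le4\sqrt{p_i}.\tag{13}$$

**The range of $\Psi$.** Counting the values of $X_j$ gives
$$H_j\le j\log4+\sum_i\min\{1,4^jp_i\}.$$
Since $\Lambda\ge k$, we have $B\le\sqrt{kT}$, and so
$$\lambda_j\le2^{-j}\sqrt T+4^{-j}B\,\mathbf 1\{4^j\le k\}.$$

By (13), the first part of $\lambda_j$ contributes at most $(3+4A)\sqrt T\le7A\sqrt T$. For the second part,
$$\sum_{j:\,4^j\le k}\min\{4^{-j},p_i\}\le p_i\big(1+\log_4\min\{k,1/p_i\}\big)+\tfrac43p_i.$$
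This part therefore contributes at most $B(1+3\Lambda)\le4k\sqrt{\Lambda T}$. Altogether,
$$\max\Psi\le7A\sqrt T+4k\sqrt{\Lambda T}+2K(d+\log T).\tag{14}$$

**The terms $\delta_t$.** Fix the auxiliary sets. Let $\mathcal G_{-1}$ be the trivial $\sigma$-field, let $\mathcal G_j=\sigma(X_j)$ for $0\le j<J$, and let $\mathcal G_J$ contain all subsets of $\mathcal X$. These $\sigma$-fields increase. For $0\le j\le J$, set
$$\Delta_j=\mathbb E_{\pi_t}[\tilde f_t\mid\mathcal G_j]-\mathbb E_{\pi_t}[\tilde f_t\mid\mathcal G_{j-1}].$$
Then $\sum_j\Delta_j=\tilde f_t-\mathbb E_{\pi_t}\tilde f_t$. Each $\Delta_j$ has mean zero under $\pi_t$, and $|\Delta_j|\le2K$.

Let $\mathrm{KL}_j$ be the relative entropy of $\pi$ with respect to $\pi_t$ on $\mathcal G_j$. Its weight in $\mathcal D$ is $\lambda_j'=\max\{\lambda_j,2K\}$. By (1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$-\mathbb E_\pi\Delta_j-\lambda_j'\mathrm{KL}_j\le\lambda_j'\log\mathbb E_{\pi_t}e^{-\Delta_j/\lambda_j'}\le\frac{\mathbb E_{\pi_t}\Delta_j^2}{\lambda_j'}\le\frac{\mathbb E_{\pi_t}\mathrm{Var}_{\pi_t}(\tilde f_t\mid\mathcal G_{j-1})}{\lambda_j}.$$
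The right side does not depend on $\pi$. Summing it over $j$ and averaging over the auxiliary sets therefore bounds $\delta_t$.

Now condition on the past and on the adversary's private randomness. Then $\pi_t$ is fixed, $S_t$ is $p$-random, and $\tilde f_t$ is a member of $\mathcal L(S_t)$ determined by $S_t$. So Lemma 2 applies. With $v_{-1}=\mathbb E_{S_t}\mathrm{Var}_{\pi_t}(\tilde f_t)$, we have
$$\mathbb E_{S_t}\delta_t\le\sum_{j=0}^Jv_{j-1}/\lambda_j.$$

Both $v_{-1}$ and $v_0$ are at most $\mathbb E|S_t|^2\le2k^2$. The terms $j=0,1$ thus contribute at most $10k^2/B$. For $j\ge2$ we use (7), with $\lambda_j\ge2^{-j}\sqrt T$ for its first term and $\lambda_j\ge4^{-j}B$ for its second. By $(1-p_i)^m\le\min\{1,1/(mp_i)\}$ and (13),
$$\sum_{j\ge2}\frac{v_{j-1}}{\lambda_j}\le\frac{16}{\sqrt T}\sum_i\sum_{l\ge0}\min\{2^lp_i,2^{-l}\}+\frac{16}B\sum_{j\ge1}\rho_j\le\frac{64A}{\sqrt T}+\frac{240k^2}B.$$
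Consequently,
$$\sum_t\mathbb E\delta_t\le64A\sqrt T+250\,k\sqrt{\Lambda T}.\tag{15}$$
Combining (11), (12), (14) and (15) proves Theorem 4. ∎
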